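# ON THE COMMUNICATION COST OF TOKEN-BASED RANDOM RESHUFFLING OVER NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much communication random reshuffling (RR) needs when $n$ agents hold $m$ samples each, and a single model travels along the network and takes plain stochastic gradient steps. We propose hierarchical RR (H-RR), which visits each cluster of agents at a rate proportional to the square root of its size. On every connected graph, H-RR attains the leading error terms of centralized RR, both for smooth strongly convex losses and for smooth nonconvex losses with bounded variance. It uses $\mathcal O(\sqrt m\,\Psi\log^2 n)$ messages per epoch, where the graph parameter $\Psi$ has order $n^{3/2}$ on rings and order $n$ on grids and exponential graphs. For $L$-smooth strongly convex losses, high dimension and large budgets, we show that this cost is optimal on every graph up to the logarithmic factor. The lower bound covers all walks, data orders, step-sizes in $[0,1/L]$ and averages of iterates, even if they are chosen with full knowledge of the losses.

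***Index Terms***— distributed optimization, random reshuffling, token algorithms, communication complexity, lower bounds

## 1. INTRODUCTION

A network of $n\ge2$ agents stores $N=mn$ samples, $m$ at each agent, and wants to solve

$$\min_{x\in\mathbb R^d} f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)\triangleq\frac1m\sum_{j=1}^m f_{i,j}(x).\tag{1}$$

If all samples sit on one machine, the usual method is RR, which processes them in a fresh random order in each epoch. After $T$ epochs, its squared error is of order $1/(NT^2)$ for smooth strongly convex losses. For smooth nonconvex losses, its squared gradient norm is of order $1/(NT^2)^{1/3}$ [1, 2].

The gossip methods D-RR [3] and GT-RR [4] bring RR to networks by using every edge at every step. Sharma, Li and Joshi [5] showed that their bounds improve with $n$, although the leading terms still depend on the spectral gap. They asked for RR-based methods whose convergence is independent of the network. Their experiments on ring, grid and exponential graphs also suggested that much of the communication can be skipped.

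We study both issues for *token methods*, in which one model is passed from agent to agent. A token method can reproduce centralized RR exactly by routing the model to each sample in turn, but every step may then cost a trip across the graph. The known cheaper orders lose accuracy.

- A fixed cycle through the agents [6, 7] gives up the benefit of shuffling the agents.
- A random walk [8, 9], including a self-repellent one [10], has a squared error that decays only like the inverse of the number of steps.
- Sequential federated learning [11] shuffles the agents, but assumes that any agent can follow any other.

Block shuffling for storage systems [12] addresses a similar conflict between locality and randomness. To our knowledge, the following questions were open.

1. On a given graph, how many messages per epoch does a token method need to match centralized RR?
2. Which order of the data achieves this number?

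We answer both up to a factor $\mathcal O(\log^2n)$ on every graph, and up to constants on rings, exponential graphs and complete graphs.

**Table 1:** Messages per epoch with which a token method attains the strongly convex error bound of centralized RR, for worst-case heterogeneity, high dimension and large $T$. The $\Omega$ entries follow from Theorem 3.

| Order | Ring | 2-D grid | Exponential |
|---|---|---|---|
| Uniform shuffle, routed | $\mathcal O(mn^2)$ | $\mathcal O(mn^{3/2})$ | $\mathcal O(mn\log n)$ |
| Along a fixed Hamiltonian cycle | $\Omega(\sqrt m\,n^{3/2})$ | $\Omega(\sqrt m\,n^{3/2})$ | $\Omega(\sqrt m\,n^{3/2})$ |
| **H-RR** | $\mathcal O(\sqrt m\,n^{3/2})$ | $\mathcal O(\sqrt m\,n\log^2n)$ | $\mathcal O(\sqrt m\,n)$ |
| **Any order** | $\Omega(\sqrt m\,n^{3/2})$ | $\Omega(\sqrt m\,n)$ | $\Omega(\sqrt m\,n)$ |

### Contributions

We construct a random permutation of the samples that is cheap to traverse and whose partial gradient sums are as small as those of a uniform permutation (Lemma 2.2). The resulting method has the leading error terms of centralized RR, with no graph parameter in them (Theorems 1 and 2).

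We then prove lower bounds that hold for every run of every token method with step-sizes at most $1/L$. For strongly convex losses in high dimension, they determine the best error for large budgets of steps and messages, up to logarithmic factors (Theorem 3 and Corollary 1). For nonconvex losses, they match the guarantee of H-RR on the average squared gradient norm (Theorem 4).

Several ingredients are borrowed. The passage from partial sums to convergence rates is due to Mishchenko et al. [1]. Square-root visiting frequencies are classical in broadcast scheduling [13]. Our randomization is a nested form of systematic sampling [14], and it is related to rounding on trees [15] and to rotor walks [16]. The use of asymmetric curvature to turn fluctuations into bias comes from the RR lower bounds in [17, 18, 19].

## 2. ALGORITHM AND THEORETICAL RESULTS

The agents form a graph with shortest-path metric $\operatorname{dist}$ and diameter $D$. A *token method* keeps one model $x$, located at one agent at a time. It has two operations.

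- A **hop** moves the model along an edge and costs one message.
- A **step** at agent $i$ sets $x\leftarrow x-\alpha\nabla f_{i,j}(x)$ for some $j\in[m]$ and $\alpha\in[0,1/L]$.

The starting agent, hops, samples and step-sizes may be random, and may depend on the losses in any way.

For $r>0$, define

$$S(r)\triangleq\min\sum_{P\ne P_0}\sqrt{|P|},\qquad \Psi\triangleq\max_{r>0}\,rS(r).\tag{2}$$

The minimum is over partitions of the agents into parts $P$ of diameter less than $r$, with one distinguished part $P_0$. Thus $S(1)=n-1$, and $S(r)=0$ exactly when $r>D$. Let $K$ be the least integer with $4^K>D$, and put

$$\Psi_k\triangleq4^kS(4^k),\qquad \bar\Psi\triangleq\Big(\sum_{k=0}^{K-1}\sqrt{\Psi_k}\Big)^2\le K^2\Psi .$$

**Lemma 2.1 (Hierarchy).** *There are partitions $\mathcal C_0,\dots,\mathcal C_K$ of the agents into clusters, each refining the next, with the following properties. The clusters of $\mathcal C_0$ are the single agents, and $\mathcal C_K$ has one cluster. Each cluster of $\mathcal C_k$ has diameter at most $2\cdot4^k$. For $k<K$, with $\nu_c\triangleq\min\{|c|,n-|c|\}$,*

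$$|\mathcal C_k|\le2S(4^k),\qquad\sum_{c\in\mathcal C_k}\sqrt{\nu_c}\le2S(4^k).$$

We regard the clusters as the nodes of a tree, and attach each sample as a leaf below its agent. Every cluster has a fixed member as its *head*. The head of a sample is its owner.

Fix a communication parameter $\beta\ge1$. Set $M_c=1$ if $c$ is a sample, and set

$$M_c\triangleq1+\lfloor\beta_k\sqrt{\nu_c}\rfloor,\qquad\beta_k\triangleq\beta\sqrt{\bar\Psi/\Psi_k},\qquad c\in\mathcal C_k,\ k<K.\tag{3}$$

In each epoch, the work of a non-root node $c$ is divided into $M_c$ *packets*. Packet $l\in\{0,\dots,M_c-1\}$ has the *interval* $[l/M_c,(l+1)/M_c)$ and the *stamp* $(l+U_c)/M_c$, where $U_c$ is a random offset.

---

**Algorithm 1** Hierarchical Random Reshuffling (H-RR)

**Input:** $x=x_0$ at the head of the root, $\beta\ge1$, step-sizes $\{\alpha_t\}$

**for** epoch $t=0,\dots,T-1$ **do**
- Draw independent $U_c\sim\mathrm{Unif}[0,1)$ for all non-root nodes $c$.
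- Call VISIT(root, $[0,1)$) and set $x_{t+1}=x$.

**procedure** VISIT($c$, $J$)
- If $c$ is a sample $(i,j)$, set $x\leftarrow x-\alpha_t\nabla f_{i,j}(x)$.
- Otherwise, take the packets of the children of $c$ whose stamps lie in $J$, in increasing order of stamp. For each such packet, belonging to a child $c'$:
  - move the model to the head of $c'$;
  - call VISIT($c'$, interval of the packet);
  - move the model back to the head of $c$.

---

Each agent therefore runs ordinary RR on its own data, and the hierarchy only decides how these local passes are interleaved. The hierarchy is computed once, from the graph alone. The partitions in (2) need not be optimal: the upper bounds hold for any choice of them, with $S(4^k)$ replaced by the values attained.

### 2.1. Assumptions

**Assumption 1 (Network).** The graph is undirected and connected.

**Assumption 2 (Smoothness).** Every $f_{i,j}$ has an $L$-Lipschitz gradient, and $f$ is bounded below.

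**Assumption 3 (Strong Convexity).** Every $f_{i,j}$ is $\mu$-strongly convex. We write $\kappa=L/\mu$, and $x^*$ for the minimizer of $f$.

**Assumption 4 (Variance at $x$).**

$$\frac1N\sum_{i,j}\|\nabla f_{i,j}(x)-\nabla f(x)\|^2\le\sigma^2,\qquad\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2 .$$

We take $0<\sigma^2/m\le\zeta^2\le\sigma^2$ throughout. The lower end is the typical heterogeneity of randomly split data. The upper end places no restriction on the split.

### 2.2. Convergence Results

Write $b\prec a$ if sample $b$ is processed before sample $a$ in a given epoch. Both convergence theorems rest on the next lemma.

**Lemma 2.2 (Partial Sums).** *Under Assumption 1, an epoch of H-RR processes every sample once and makes at most $64\beta\bar\Psi$ hops. Let $g_{i,j}$ be fixed vectors with sum zero, such that $\frac1N\sum_{i,j}\|g_{i,j}\|^2\le\sigma^2$ and $\frac1n\sum_i\|\frac1m\sum_jg_{i,j}\|^2\le\zeta^2$. Then, for every sample $a$,*

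$$\mathbb E\Big\|\frac1N\sum_{b\prec a}g_b\Big\|^2\le V\triangleq\frac{3\sigma^2}{N}+\frac{5\zeta^2}{n\beta^2}.\tag{4}$$

**Theorem 1 (Strongly Convex Case).** *Suppose Assumptions 1–3 hold, and Assumption 4 holds at $x^*$. Let $t_0=\lceil3\kappa/N\rceil$ and $\alpha_t=3/(\mu N(t+t_0))$. Then H-RR satisfies*

$$\mathbb E\|x_T-x^*\|^2\le\frac{216\,\kappa V}{\mu^2T^2}+\frac{t_0^3\|x_0-x^*\|^2}{(T+t_0)^3}.\tag{5}$$

**Theorem 2 (Nonconvex Case).** *Suppose Assumptions 1 and 2 hold, Assumption 4 holds everywhere, and $f(x_0)-\inf f\le\Delta$. Let $\alpha_t=\gamma/N$, where $\gamma=\min\{1/(3L),(\Delta/(L^2VT))^{1/3}\}$. Let $\hat x$ be uniform among the $NT$ points at which H-RR takes a step. Then*

$$\mathbb E\|\nabla f(\hat x)\|^2=\mathcal O\Big(\frac{(L\Delta)^{2/3}V^{1/3}}{T^{2/3}}+\frac{L\Delta}T\Big).\tag{6}$$

*Remark* 1. The choice $\beta=\sqrt m\,\zeta/\sigma$ gives $V=8\sigma^2/N$. The leading terms of (5) and (6) are then those of centralized RR on all $N$ samples [1], and an epoch costs $\mathcal O(\sqrt m\,\bar\Psi\,\zeta/\sigma)$ messages. In comparison, D-RR and GT-RR send order $m$ messages per epoch on every edge. On the other hand, they work in parallel, whereas H-RR is sequential. Our gain is in messages and in error per epoch, and we claim none in running time.

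*Remark* 2 (Examples). A partition into $k$ parts of diameter less than $r$ gives $S(r)\le\sqrt{kn}$. If every set of diameter less than $r$ has at most $s\le n/2$ agents, then $S(r)\ge n/(2\sqrt s)$. Also, $\Psi\ge n-1$ always. These facts give the following values.

- On a ring, $\Psi\asymp\bar\Psi\asymp n^{3/2}$.
- On a cubic grid of fixed dimension $p$, subcubes give $S(r)=\mathcal O(nr^{-p/2})$. Hence $\Psi\asymp n$ for $p\ge2$. Moreover, $\bar\Psi=\mathcal O(n\log^2n)$ for $p=2$, and $\bar\Psi\asymp n$ for $p\ge3$.
- Adding edges cannot increase $S$. The undirected exponential graph, with $n$ a power of two, contains a spanning three-dimensional grid with nearly equal sides. It therefore has $\Psi\asymp\bar\Psi\asymp n$, as does the complete graph.

So a planar grid is as good as a complete graph, up to logarithms. When $\zeta=\sigma$, H-RR can take about $\sqrt m$ steps per message on grids and exponential graphs, and about $\sqrt{m/n}$ on rings.

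### 2.3. Lower Bounds

Below, $c_0$ denotes a positive absolute constant, whose value may change from line to line.

**Theorem 3 (Strongly Convex Lower Bound).** *Fix a connected graph, $\kappa\ge4$ and $R>0$. There are two problems that satisfy the assumptions of Theorem 1, with $\|x_0-x^*\|=R$, for which the following holds. Let $\hat x$ be any convex combination of the iterates of any run of a token method with at most $H$ hops and $Q$ steps. On the first problem, which has dimension at most $n+2$,*

$$\|\hat x-x^*\|^2\ge c_0\min\Big\{R^2,\ \frac{\kappa\,\zeta^2\Psi^2}{\mu^2n\,(H+\kappa\Psi)^2}\Big\}.\tag{7}$$

*On the second problem, which has dimension $N+2$,*

$$\|\hat x-x^*\|^2\ge c_0\min\Big\{R^2,\ \frac{\kappa\,\sigma^2N}{\mu^2(Q+\kappa N)^2}\Big\}.\tag{8}$$

**Corollary 1.** *Fix a connected graph, $\kappa\ge4$ and $d\ge N+2$. Consider the problems of Theorem 1 with $\|x_0-x^*\|\le R$. Let $\mathcal E(Q,H)$ be the least worst-case value of $\mathbb E\|\hat x-x^*\|^2$ over token methods with at most $Q$ steps and $H$ hops. For all sufficiently large $Q$ and $H$, up to absolute constants,*

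$$\frac{\kappa}{\mu^2}\Big(\frac{N\sigma^2}{Q^2}+\frac{\Psi^2\zeta^2}{nH^2}\Big)\ \lesssim\ \mathcal E(Q,H)\ \lesssim\ \frac{\kappa}{\mu^2}\Big(\frac{N\sigma^2}{Q^2}+\frac{\bar\Psi^2\zeta^2}{nH^2}\Big).$$

*Remark* 3. Take $Q=NT$. To match centralized RR, order $\sqrt m\,\Psi\zeta/\sigma$ hops per epoch are necessary, and order $\sqrt m\,\bar\Psi\zeta/\sigma$ are sufficient. A method confined to a fixed Hamiltonian cycle is a token method on a ring, which gives the second row of Table 1.

*Remark* 4. The RR lower bounds in [17, 18, 19] assume a constant step-size. For arbitrary permutations, [19] gives order $1/Q^2$ in low dimension, and data-dependent orders can indeed beat RR there [20]. Bound (8) is larger by a factor $N$ and allows varying step-sizes, but it needs high dimension. Methods that store extra vectors, such as variance-reduced methods, are not token methods in our sense and are not covered.

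**Theorem 4 (Lower Bound for the Average Gradient Norm).** *Fix a connected graph, and let $\epsilon^2\le L\Delta/8$ and $\epsilon\le c_0\sigma/\sqrt N$. There are two problems, of dimension at most $N+2$, that satisfy the assumptions of Theorem 2 and have the following property. Suppose a run of a token method takes steps of size $\alpha_s$ at points $z_s$, with*

$$\sum_s\alpha_s\|\nabla f(z_s)\|^2<\epsilon^2\sum_s\alpha_s .$$

*Then it makes at least $c_0L\Delta\zeta\Psi/(\sqrt n\,\epsilon^3)$ hops on the first problem, and at least $c_0L\Delta\sigma\sqrt N/\epsilon^3$ steps on the second.*

*Remark* 5. With $\beta=\sqrt m\,\zeta/\sigma$, Theorem 2 attains both counts in expectation, with $\bar\Psi$ in place of $\Psi$. Theorem 4 concerns the average over the run. It gives no bound for the best single iterate.

## 3. PROOFS

For a sample $a=(i,j)$, we write $F_a=f_{i,j}$.

### 3.1. The Shuffle

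**Proof of Lemma 2.1.** The levels $0$ and $K$ are prescribed, and they have the stated properties. For $1\le k<K$, take an optimal partition in (2) with $r=4^k$. Let each cluster of $\mathcal C_{k-1}$ choose one of its members uniformly at random. For each part $P$, let $c_P$ be the union of the clusters whose chosen member lies in $P$. The nonempty sets $c_P$ form $\mathcal C_k$. By induction, their diameters are at most $4^k+2\cdot2\cdot4^{k-1}=2\cdot4^k$.

Since $\mathbb E|c_P|=|P|$, Jensen's inequality shows that some outcome has

$$\sum_{P\ne P_0}\sqrt{|c_P|}\le S(4^k).$$

Fix such an outcome. Then $|\mathcal C_k|\le S(4^k)+1\le2S(4^k)$, because $S(4^k)\ge1$ for $k<K$. The last claim follows from

$$\sqrt{n-|c_{P_0}|}\le\sum_{P\ne P_0}\sqrt{|c_P|}.\qquad\square$$

**Proof of Lemma 2.2.** Almost surely all stamps are distinct. By induction from the root, each non-root node is called once with each of its intervals, in increasing order. In particular, each sample is processed once.

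*Number of hops.* Packets of samples cost nothing. A packet of a cluster in $\mathcal C_k$ costs a round trip within its parent, which is at most $16\cdot4^k$ hops. By Lemma 2.1 and $\beta_k\ge1$, level $k$ has at most $4\beta_kS(4^k)$ packets. The total is therefore at most

$$64\sum_k\beta_k\Psi_k=64\beta\bar\Psi.$$

*Size of each level.* For a node $c$, let $G_c$ be the sum of $g_b$ over the samples below it. Regard the samples as level $-1$, and put

$$\rho_k^2=\sum_{c\text{ at level }k}\frac{\|G_c\|^2}{M_c^2}.$$

Then $\rho_{-1}^2\le N\sigma^2$. Now let $k\ge0$, and write $\bar g_i=\frac1m\sum_jg_{i,j}$. If $|c|\le n/2$, Cauchy–Schwarz gives

$$\|G_c\|^2\le m^2\nu_c\sum_{i\in c}\|\bar g_i\|^2 .$$

At most one cluster of the level is larger than $n/2$. For that cluster, $-G_c$ is the sum over its complement, so $\|G_c\|^2\le m^2\nu_c\,n\zeta^2$. Since $M_c\ge\beta_k\sqrt{\nu_c}$, we get $\rho_k^2\le2m^2n\zeta^2/\beta_k^2$. Since $\sum_k1/\beta_k=1/\beta$,

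$$\sum_{k=-1}^{K-1}\rho_k\le\sqrt N\sigma+\frac{\sqrt2\,N\zeta}{\sqrt n\,\beta}.\tag{9}$$

*Decomposition along the tree.* For $s\in[0,1]$, let $R_c(s)$ be the fraction of the stamps of $c$ that are smaller than $s$. As a function of $U_c$, it has mean $s$ and takes at most two values, which are $1/M_c$ apart. Its variance is thus at most $1/(4M_c^2)$.

Consider the moment just before sample $a$ is processed. Let $a=c_{-1},c_0,\dots,c_K$ be the path from $a$ to the root. For $0\le k\le K$, let $s_k$ be the stamp of the packet of $c_{k-1}$ that is in progress. Then $s_0=U_a$, and $s_{k+1}$ is the stamp of the packet of $c_k$ whose interval contains $s_k$. So the $s_k$ depend only on the offsets on the path, and

$$|s_{k+1}-s_k|\le1/M_{c_k}.$$

Define $\omega_a=0$, and $\omega_{c_k}=s_k$ for $k\ge0$. For a node $c$ off the path, let $\omega_c$ be the fraction of its packets that are complete. Write $\hat c$ for the parent of $c$. An off-path node has completed exactly those packets whose stamps are below $\omega_{\hat c}$, whether or not $\hat c$ is on the path. Hence

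$$\omega_c=R_c(\omega_{\hat c})\qquad\text{for every off-path node }c.$$

For every sample $b$, we have $\omega_b=\mathbf 1\{b\prec a\}$. We telescope from the root to each sample and use $G_{\rm root}=0$ to get

$$\sum_{b\prec a}g_b=\sum_{c\ne\rm root}(\omega_c-\omega_{\hat c})\,G_c.\tag{10}$$

Condition on the offsets on the path. The path terms of (10) are then fixed, and their sum has norm at most $\sum_k\rho_k$.

Each off-path coefficient $\omega_c-\omega_{\hat c}$ has mean zero given all offsets other than $U_c$. Among two distinct off-path nodes, one is not an ancestor of the other, so its offset does not affect the other's coefficient. The off-path terms are therefore centered and orthogonal. This gives

$$\mathbb E\Big\|\sum_{b\prec a}g_b\Big\|^2\le\Big(\sum_k\rho_k\Big)^2+\frac14\sum_k\rho_k^2\le\frac54\Big(\sum_k\rho_k\Big)^2.$$

By (9), the right side is at most $N^2V$. $\square$

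### 3.2. Convergence

The next two proofs follow [1], with Lemma 2.2 in place of the variance formula for uniform permutations.

**Proof of Theorem 1.** Fix an epoch and write $\alpha=\alpha_t$, noting that $\alpha\le1/L$. Let $z_a$ be the model just before sample $a$ is processed, and set

$$w_a=x^*-\alpha\sum_{b\prec a}\nabla F_b(x^*).$$

This reference sequence starts and ends the epoch at $x^*$. Denote the next values of the two sequences by $z_a^+$ and $w_a^+$. With $B_a$ the Bregman divergence of $F_a$,

$$\langle\nabla F_a(z_a)-\nabla F_a(x^*),z_a-w_a\rangle=B_a(w_a,z_a)+B_a(z_a,x^*)-B_a(w_a,x^*).$$

Strong convexity and smoothness give

$$B_a(w_a,z_a)\ge\tfrac\mu2\|z_a-w_a\|^2,\qquad B_a(w_a,x^*)\le\tfrac L2\|w_a-x^*\|^2,$$

$$\|\nabla F_a(z_a)-\nabla F_a(x^*)\|^2\le2LB_a(z_a,x^*).$$

Expanding the square, we obtain

$$\|z_a^+-w_a^+\|^2\le(1-\alpha\mu)\|z_a-w_a\|^2+\alpha L\|w_a-x^*\|^2.$$

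Put $e_t=\mathbb E\|x_t-x^*\|^2$ and $s=t+t_0$. Unrolling over the epoch and using (4),

$$e_{t+1}\le e^{-3/s}e_t+L(N\alpha)^3V.$$

Since $e^{-3/s}\le(s/(s+1))^3$ and $s+1\le2s$, it follows that

$$(s+1)^3e_{t+1}\le s^3e_t+216\,\kappa V/\mu^2.$$

Summing over $t$ proves (5). $\square$

**Proof of Theorem 2.** Condition on $x_t$. Put $h=\nabla f(x_t)$, $g_b=\nabla F_b(x_t)-h$ and $A=\frac1N\sum_a\mathbb E\|z_a-x_t\|^2$. By smoothness,

$$\|z_a-x_t\|\le\gamma\|h\|+\gamma\Big\|\frac1N\sum_{b\prec a}g_b\Big\|+\frac{\gamma L}N\sum_b\|z_b-x_t\|.$$

Lemma 2.2 gives $A\le3\gamma^2(\|h\|^2+V+L^2A)$. Since $\gamma L\le1/3$, this implies $A\le\frac92\gamma^2(\|h\|^2+V)$.

The whole epoch is a step of size $\gamma$ along $\frac1N\sum_a\nabla F_a(z_a)$. The mean squared distance of this vector from $h$ is at most $L^2A$. Hence

$$\mathbb Ef(x_{t+1})\le f(x_t)-\frac\gamma2\|h\|^2+\frac\gamma2L^2A\le f(x_t)-\frac\gamma4\|h\|^2+\frac94\gamma^3L^2V.$$

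In addition,

$$\frac1N\sum_a\mathbb E\|\nabla f(z_a)\|^2\le2\|h\|^2+2L^2A\le3\|h\|^2+9\gamma^2L^2V.$$

Summing over epochs yields $\mathbb E\|\nabla f(\hat x)\|^2\le12\Delta/(\gamma T)+36\gamma^2L^2V$. The choice of $\gamma$ gives (6). $\square$

### 3.3. Fluctuations That No Order Avoids

We first convert the covering quantity $\Psi$ into a family of well-separated sets.

**Lemma 3.1.** *There are $r>0$, $q\ge1$ and sets of agents $A_0,\dots,A_q$, at pairwise distance at least $r$, such that $|A_0|=|A_1|\ge\dots\ge|A_q|\ge1$ and*

$$\frac{\Psi}{25r}\le\sum_{c=1}^q\sqrt{|A_c|}\le\frac\Psi r.$$

*Proof.* Choose $r$ so that $5r$ attains the maximum in (2). Take an optimal partition at scale $r$, whose distinguished part $P_0$ is necessarily a largest one. Scan the parts in nonincreasing order of size, starting from $P_0$. Select a part if it is at distance at least $r$ from all parts selected earlier. Otherwise, attach it to a selected part at distance less than $r$.

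Call the selected parts $A_0,\dots,A_q$, and put $Y=\sum_{c\ge1}\sqrt{|A_c|}$. Then $Y\le S(r)\le\Psi/r$.

Each selected part forms a group with the parts attached to it. Every group has diameter less than $5r$. No part in the group of $A_c$ is larger than $A_c$, so this group has at most $\sqrt{|A_c|}\sum_P\sqrt{|P|}$ agents, where $P$ ranges over its parts. Use the groups as a partition in (2), with the group of $A_0$ distinguished. Cauchy–Schwarz gives

$$\frac\Psi{5r}=S(5r)\le\sqrt{Y\,S(r)}\le\sqrt{Y\Psi/r}.$$

Hence $Y\ge\Psi/(25r)$, and in particular $q\ge1$. Finally, shrink $A_0$ to the size of $A_1$. $\square$

Next, let $A_0,\dots,A_q$ be any disjoint nonempty sets of *samples*, with $q\ge1$ and with the two largest of equal size. Put $w_c=|A_c|/N$ and $Z=\sum_{c=0}^q\sqrt{w_c}$. Given $\xi>0$, define $g_a\in\mathbb R^{q+2}$ as follows. For $0\le c\le q$, its coordinate $c$ is

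$$g_{a,c}=d_c\Big(\frac{\mathbf 1\{a\in A_c\}}{w_c}-1\Big),\qquad d_c=\frac{\xi\,w_c^{3/4}}{\sqrt Z}.\tag{11}$$

Its last coordinate is a number $\chi_a$, chosen so that $\xi/2\le|\chi_a|\le\xi$ and $\sum_a\chi_a=0$. Such numbers exist on any set of at least two elements: use pairs $(\xi,-\xi)$ and at most one triple $(\xi,-\xi/2,-\xi/2)$. These vectors satisfy

$$\sum_ag_a=0,\qquad\frac1N\sum_a\|g_a\|^2\le\sum_c\frac{d_c^2}{w_c}+\xi^2=2\xi^2.$$

**Lemma 3.2.** *Let $u_0=0$ and*

$$u_{s+1}=u_s-\alpha_s(\ell_su_s+g_{a_s}),\qquad \alpha_s\in[0,1/L],\quad\ell_s\in[L/2,L].$$

*Consider a window of consecutive steps with total step-size $\tau\ge4/L$. Suppose each step in it has a label in $\{0,\dots,q\}$, which equals $c$ whenever $a_s\in A_c$. If the label changes at most $X$ times, then*

$$I\triangleq\sum_{s\in\rm window}\alpha_s\|u_s\|\ge\frac{c_0\,\xi Z\tau^2}{X+qL\tau}.$$

*Proof.* We call the total step-size of a set of steps its *duration*.

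*Step 1: large steps are costly.* Let $v_s$ be the last coordinate of $u_s$. From $|v_{s+1}|\le(1-\alpha_sL/2)|v_s|+\alpha_s\xi$, we get $|v_s|\le2\xi/L$ for all $s$. Therefore

$$v_{s+1}^2\ge v_s^2-2\alpha_sLv_s^2-2\alpha_s\xi|v_s|+\frac{\alpha_s^2\xi^2}4\ge v_s^2-6\alpha_s\xi|v_s|+\frac{\alpha_s^2\xi^2}4.\tag{12}$$

The shortest suffix of the window with duration at least $1/L$ has duration at most $2/L$. It contains a step $s^*$ with $|v_{s^*}|\le LI$, and so $v_{s^*}^2\le2\xi I$.

From now on, keep only the steps of the window before $s^*$. Their duration $\tau'$ is at least $\tau/2$. Let $\Lambda$ be the sum of $\alpha_s^2$ over them. Summing (12) gives $\xi^2\Lambda/4\le8\xi I$, that is,

$$\xi\Lambda\le32I.\tag{13}$$

*Step 2: a coordinate drifts while its set is not sampled.* Fix $c$. Let $J$ be a set of consecutive steps, of duration $\delta\le2/L$, none of which has label $c$. Put $I_J=\sum_{s\in J}\alpha_s|u_{s,c}|$. On $J$, we have

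$$u_{s+1,c}=u_{s,c}+\alpha_sd_c-\alpha_s\ell_su_{s,c}.$$

Let $b$ be the value of this coordinate at the start of $J$, and let $\delta_s$ be the duration elapsed in $J$ before step $s$. Then $|u_{s,c}-b-d_c\delta_s|\le LI_J$. Comparing an integral with its left Riemann sum,

$$\frac{d_c\delta^2}4\le\int_0^\delta|b+d_ct|\,dt\le\sum_{s\in J}\alpha_s|b+d_c\delta_s|+\frac{d_c}2\sum_{s\in J}\alpha_s^2\le3I_J+\frac{d_c}2\sum_{s\in J}\alpha_s^2.\tag{14}$$

*Step 3: counting the absences.* Let $X_c$ be the number of maximal runs with label $c$, so that $\sum_cX_c\le X+1$. Cut the retained steps into blocks, closing a block as soon as its duration reaches $1/L$. There are at most $L\tau$ cuts, and every block has duration at most $2/L$.

The steps with label other than $c$ thus split into at most $n_c=X_c+1+L\tau$ sets of the kind in Step 2. Since $L\tau\ge4$ and $q\ge1$,

$$\sum_cn_c\le X+3qL\tau.$$

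Call $c$ *good* if the steps with label other than $c$ have duration at least $\tau'/2$. At most one index is not good. The two largest sets have equal size, so $\sum_{c\ \rm good}\sqrt{w_c}\ge Z/2$. For good $c$, summing (14) and applying Cauchy–Schwarz gives

$$3\sum_s\alpha_s|u_{s,c}|+\frac{d_c\Lambda}2\ge\frac{d_c\tau^2}{64\,n_c}.$$

Multiply this by $p_c=w_c^{1/4}/\sqrt Z$ and sum over good $c$. We have $\sum_cp_c^2=1$, $p_cd_c=\xi w_c/Z$ and $\sum_cp_cd_c\le\xi$. Hence

$$3I+\frac{\xi\Lambda}2\ge\frac{\xi\tau^2}{64Z}\sum_{c\ \rm good}\frac{w_c}{n_c}\ge\frac{\xi Z\tau^2}{256\,(X+3qL\tau)},$$

where the last step is again Cauchy–Schwarz. By (13), the left side is at most $19I$. $\square$

We apply Lemma 3.2 to two families of vectors.

**Family 1.** Take the samples owned by the sets of Lemma 3.1. Let $\xi=\zeta/\sqrt2$, and let $\chi_a$ depend only on the owner of $a$. Then $g_a$ depends only on the owner, and both variances are at most $\zeta^2\le\sigma^2$.

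Label each step by the set that the model visited most recently. Before any set has been visited, use the first set that will be visited, or $0$ if there is none. Each change of label takes at least $r$ hops, so $X\le H/r$. Lemma 3.1 also gives $q\le\Psi/r$ and $Z\ge\Psi/(25r\sqrt n)$. Thus every window of duration $\tau\ge4/L$ satisfies

$$I\ge\frac{c_0\,\zeta\Psi\tau^2}{\sqrt n\,(H+\Psi L\tau)}.\tag{15}$$

**Family 2.** Let each sample be its own set, and let $\xi=\sigma/\sqrt2$. If $m\ge2$, choose $\chi$ to sum to zero at each agent. By (11), the first $N$ coordinates of $g_a$ are $\xi(e_a-\mathbf 1/N)$, where $e_a$ is a standard basis vector. So the variance across samples is at most $\sigma^2$, and the variance across agents is at most $\sigma^2/m\le\zeta^2$.

Label each step by its sample. Then $X\le Q$, $q\le N$ and $Z=\sqrt N$, which gives

$$I\ge\frac{c_0\,\sigma\sqrt N\tau^2}{Q+NL\tau}.\tag{16}$$

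### 3.4. From Fluctuations to Error

**Proof of Theorem 3.** Write $x=(u,y)$, with $u\in\mathbb R^{q+2}$ and $y\in\mathbb R$. Let $\theta^2=2/(\kappa-2)$, and let $\mathcal K$ be the convex cone $\{(u,y):\|u\|\le\theta y\}$. For either family, define

$$F_a(u,y)=\frac\mu2y^2+\frac L4\|u\|^2+\frac L4\min_{z\in\mathcal K}\|x-z\|^2+\langle g_a,u\rangle,\qquad x_0=(0,R).$$

Half the squared distance to a closed convex set is convex and $1$-smooth. Each $F_a$ is therefore $\mu$-strongly convex and $L$-smooth. Also $x^*=0$, and Assumption 4 holds everywhere.

For $y\ge0$, the distance from $x$ to $\mathcal K$ is $(\|u\|-\theta y)_+/\sqrt{1+\theta^2}$. In this half-space, $\nabla_uF_a=\ell u+g_a$ for some $\ell\in[L/2,L]$. Our choice of $\theta$ gives $L\theta^2/(2(1+\theta^2))=\mu$, and so

$$\nabla_yF_a=\mu y-\frac\mu\theta\big(\|u\|-\theta y\big)_+\le2\mu y-\frac\mu\theta\|u\|.$$

Since $\kappa\ge4$, we have $2\mu\alpha_s\le1/2$ and $1/\theta\ge\sqrt\kappa/2$. By induction, $y_s$ stays nonnegative, $u_s$ follows the recursion of Lemma 3.2, and

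$$y_{s+1}\ge e^{-4\mu\alpha_s}y_s+\frac{\mu\sqrt\kappa}2\,\alpha_s\|u_s\|.\tag{17}$$

Fix any iterate. If the steps before it have duration less than $1/\mu$, then (17) gives $y\ge e^{-4}R$.

Otherwise, take the shortest window that ends at this iterate and has duration $\tau\ge1/\mu$. Then $4/L\le\tau\le5/(4\mu)$, and (17) gives

$$y\ge\tfrac12e^{-5}\mu\sqrt\kappa\,I.$$

By (15), this is at least $c_0\sqrt\kappa\,\zeta\Psi/(\mu\sqrt n\,(H+\kappa\Psi))$ for Family 1. By (16), it is at least $c_0\sqrt{\kappa N}\,\sigma/(\mu(Q+\kappa N))$ for Family 2.

We have bounded the coordinate $y$ from below at every iterate. The same bound therefore holds for every convex combination of iterates, which proves (7) and (8). $\square$

**Proof of Corollary 1.** For the lower bound, use whichever problem of Theorem 3 gives the larger value. Pad it to dimension $d$ with coordinates that start at zero and carry the loss $\frac\mu2\|\cdot\|^2$.

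For the upper bound, run H-RR with

$$T=\Big\lfloor\min\Big\{\frac QN,\frac H{64\bar\Psi}\Big\}\Big\rfloor,\qquad\beta=\frac{H}{64\bar\Psi T}\ge1.$$

Both budgets are respected. Using $\sigma^2/N\le\zeta^2/n$, we get

$$\frac V{T^2}\lesssim\frac{N\sigma^2}{Q^2}+\frac{\bar\Psi^2\zeta^2}{nH^2}.$$

For large $T$, the second term of (5) is smaller than the first. $\square$

**Proof of Theorem 4.** Define $\varphi$ by $\varphi(0)=0$ and

$$\varphi'(y)=\min\big\{0,\ -\epsilon+L\,(y-\Delta/(2\epsilon))_+\big\}.$$

Then $\varphi$ is $L$-smooth, and $-\inf\varphi=\Delta/2+\epsilon^2/(2L)\le\Delta$. For either family, set

$$F_a(u,y)=\frac L2\|u\|^2+\langle g_a,u\rangle+\varphi(y),\qquad x_0=0.$$

Let $\tau$ be the duration of the whole run, and let $\tau_0=\Delta/(2\epsilon^2)\ge4/L$. If $\tau\le\tau_0$, then $y$ never exceeds $\Delta/(2\epsilon)$. All iterates then have $\|\nabla f\|\ge\epsilon$, contrary to the hypothesis. So $\tau>\tau_0$.

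Since $\|\nabla f\|\ge L\|u\|$, the hypothesis and Jensen's inequality give $\epsilon>LI/\tau$, where the window is the whole run. For Family 1, (15) yields

$$\epsilon>c_0\min\Big\{\frac{L\tau_0\,\zeta\Psi}{\sqrt n\,H},\ \frac\zeta{\sqrt n}\Big\}.$$

We have $\zeta/\sqrt n\ge\sigma/\sqrt N$. If the constant in the condition on $\epsilon$ is small enough, the minimum must therefore be its first term. This gives the bound on hops. For Family 2, the same argument with (16) gives the bound on steps. $\square$

## 4. CONCLUSION

A single traveling model can match centralized RR on any connected graph by visiting clusters according to a square-root rule. For strongly convex losses in high dimension and over many epochs, the necessary and sufficient communication is $\sqrt m\,\Psi\zeta/\sigma$ messages per epoch, up to a factor $\mathcal O(\log^2n)$. This factor remains open, in particular on the planar grid. It also remains to find the best order when the number of epochs is below $\kappa$, and to bound the best iterate in the nonconvex case. A further question is whether several cooperating tokens can keep these message savings while reducing the running time.

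## 5. REFERENCES

[1] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," in *NeurIPS*, 2020.

[2] L. M. Nguyen, Q. Tran-Dinh, D. T. Phan, P. H. Nguyen, and M. van Dijk, "A unified convergence analysis for shuffling-type gradient methods," *Journal of Machine Learning Research*, vol. 22, 2021.

[3] K. Huang, X. Li, A. Milzarek, S. Pu, and J. Qiu, "Distributed random reshuffling over networks," *IEEE Transactions on Signal Processing*, vol. 71, pp. 1143–1158, 2023.

[4] K. Huang, L. Zhou, and S. Pu, "Distributed random reshuffling methods with improved convergence," arXiv:2306.12037, 2023.

[5] P. Sharma, J. Li, and G. Joshi, "On improved distributed random reshuffling over networks," in *ICASSP*, 2024.

[6] A. Nedić and D. P. Bertsekas, "Incremental subgradient methods for nondifferentiable optimization," *SIAM Journal on Optimization*, vol. 12, 2001.

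[7] M. G. Rabbat and R. D. Nowak, "Quantized incremental algorithms for distributed optimization," *IEEE Journal on Selected Areas in Communications*, vol. 23, 2005.

[8] B. Johansson, M. Rabi, and M. Johansson, "A randomized incremental subgradient method for distributed optimization in networked systems," *SIAM Journal on Optimization*, vol. 20, 2009.

[9] M. Even, "Stochastic gradient descent under Markovian sampling schemes," in *ICML*, 2023.

[10] J. Hu, V. Doshi, and D. Y. Eun, "Accelerating distributed stochastic optimization via self-repellent random walks," in *ICLR*, 2024.

[11] Y. Li and X. Lyu, "Convergence analysis of sequential federated learning on heterogeneous data," in *NeurIPS*, 2023.

[12] L. Xu et al., "In-database machine learning with CorgiPile: Stochastic gradient descent without full data shuffle," in *SIGMOD*, 2022.

[13] M. H. Ammar and J. W. Wong, "The design of teletext broadcast cycles," *Performance Evaluation*, vol. 5, 1985.

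[14] W. G. Madow, "On the theory of systematic sampling, II," *Annals of Mathematical Statistics*, vol. 20, 1949.

[15] D. Crisan and T. Lyons, "Minimal entropy approximations and optimal algorithms," *Monte Carlo Methods and Applications*, vol. 8, 2002.

[16] A. E. Holroyd and J. Propp, "Rotor walks and Markov chains," in *Algorithmic Probability and Combinatorics*, American Mathematical Society, 2010.

[17] S. Rajput, A. Gupta, and D. Papailiopoulos, "Closing the convergence gap of SGD without replacement," in *ICML*, 2020.

[18] C. Yun, S. Rajput, and S. Sra, "Minibatch vs local SGD with shuffling: Tight convergence bounds and beyond," in *ICLR*, 2022.

[19] J. Cha, J. Lee, and C. Yun, "Tighter lower bounds for shuffling SGD: Random permutations and beyond," in *ICML*, 2023.

[20] Y. Lu, W. Guo, and C. De Sa, "GraB: Finding provably better data permutations than random reshuffling," in *NeurIPS*, 2022.
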